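# Private Offline Reinforcement Learning Before the Reward Is Known

Claude

*Autonomous unpublished manuscript*

**Abstract.** The tabular algorithm of Qiao and Wang (2022) privatizes a transition model once and consults the reward only afterwards. Its cost of privacy is $\widetilde O(SH^{5/2}/(N\epsilon))$, where $N$ is the expected count of the rarest visited state-action pair, and this was conjectured to be tight. We study how far any *reward-oblivious* algorithm of this kind can go. Wherever their bound is non-vacuous, the optimal cost is $\widetilde\Theta(\sqrt S H^2/(N\epsilon))$. When data are sparse and the behavior policy may be a mixture, it rises to $\widetilde\Theta(\sqrt S H^{5/2}/(N\epsilon))$. The factor $\sqrt S$ is necessary even for constant $\epsilon$, although no such factor appears without privacy. In linear MDPs with $K$ trajectories, a reward-oblivious cost of the form $D/(K\epsilon)$ requires $D$ exponential in the dimension.

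## 1 Introduction

Consider a hospital that holds $n$ treatment histories. Different analysts will weigh recovery, side effects and expense differently, and the hospital cannot spend a new privacy budget on each of them. It would rather publish one differentially private summary of the dynamics, from which anyone can plan with their own reward.

DP-APVI, the tabular algorithm of Qiao and Wang (2022), provides this. It publishes noisy transition counts, and the reward enters only in post-processing. Its sub-optimality is a non-private main term plus a cost of privacy linear in the number of states $S$. Section 5 of that paper conjectures that the parameter dependence of this cost is tight. We settle the conjecture for the class of algorithms to which DP-APVI belongs.

| Regime | Behavior policy | Lower bound | Upper bound |
|---|---|---|---|
| $N\epsilon\ge SH^{3/2}$ | Markov | $\sqrt S H^2$ | $\sqrt S H^2$ |
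| any $N$, large $S$ | Markov | $\sqrt S H^2$ | $\sqrt S H^{5/2}$ |
| $N\lesssim S/H^2$, large $S$ | mixture | $\sqrt S H^{5/2}$ | $\sqrt S H^{5/2}$ |

*Table 1: Our coefficients of $1/(N\epsilon)$ in the cost of privacy, up to logarithms. For DP-APVI the coefficient is $SH^{5/2}$, and the bound is vacuous outside the first regime.*

**Our contributions.**

- We prove the lower bounds of Table 1 for every reward-oblivious algorithm, under zCDP or approximate DP (Theorem 3.1).
- We give a polynomial-time algorithm that attains the upper bounds and keeps the instance-dependent main term (Theorem 3.2).
- In well-covered linear MDPs, we show that reward-oblivious privacy costs $\Omega(d^{-2}(K\epsilon)^{-1/2})$ until $K\epsilon$ is exponential in $d$ (Theorem 4.1).

**Related work.** We know of no earlier lower bound for reward-oblivious private planning. Rio et al. (2024) also privatize a model and then plan, with deep networks. Gupta et al. (2026) study private estimation of an entire Markov transition matrix, whereas we need accuracy only for the one reward that arrives later. Lan et al. (2026) obtain an $H^{5/2}$ lower bound for a fixed Gaussian local release whose budget is split evenly across steps. Vietri et al. (2020) and Luu (2026) study lower bounds for online RL. Without privacy, delayed rewards are studied in reward-agnostic exploration (Li, Yan, Chen and Fan, 2024).

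The limits of non-interactive privacy go back to Dinur and Nissim (2003), the parity queries of Dwork et al. (2006), and the inner-product bound of McGregor et al. (2010). Theorems 3.1(a) and 4.1 adapt these ideas. Our algorithm borrows pilot-scaled noise from Kamath et al. (2019), visit quotas from Li, Shi, Chen, Chi and Wei (2024), and Bernstein pessimism from Yin and Wang (2021).

**A remark on technical novelty.** Reconstruction arguments use a query independent of the data. They give errors of order at most $(N\epsilon)^{-1/2}$, which for constant $\epsilon$ is only the sampling error. In Theorem 3.1(b,c) we instead correlate the reward with hidden supports of the transitions, so that neither the data alone nor the reward alone says anything about the best action. We then bound the information that any private release carries about the reward. On the algorithmic side, linearly decaying visit weights make quotas compatible with non-uniform noise.

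## 2 Problem Setup

**Markov decision process.** An MDP has $S$ states, $A$ actions, horizon $H$, kernels $P_h$, an initial distribution, and rewards $r_h(s,a)\in[0,1]$. We write $V^\pi_h,V_h^\star,Q^\star_h$ for the usual value functions and $v^\pi,v^\star$ for expected returns. A *row* is a triple $x=(h,s,a)$, and a *cell* is a pair $(x,s')$. Let $P_x=P_h(\cdot\mid s,a)$, and let $\mathrm{Var}_x$ denote variance under $P_x$.

**Offline setting.** The dataset consists of $n$ i.i.d. state-action trajectories of a behavior policy $\mu$. It may depend on the history unless we call it Markov. Row $x$ is visited with probability $d^\mu(x)$. The symbols $\lesssim,\gtrsim$ hide absolute constants.

### 2.1 Assumptions

**Assumption 2.1.** Every row has $d^\mu(x)=0$ or $d^\mu(x)\ge\bar d$. Some optimal policy $\pi^\star$ visits only rows of the second kind.

Put $N=n\bar d$ and
$$\mathrm{Main}=\sum_{h=1}^H\mathbb E_{\pi^\star}\sqrt{\frac{\mathrm{Var}_{x_h}(V^\star_{h+1})}{n\,d^\mu(x_h)}}.$$
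With $\epsilon=\sqrt{2\rho}$, Theorem 3.4 of Qiao and Wang (2022) states that the $\rho$-zCDP algorithm DP-APVI achieves
$$v^\star-v^{\widehat\pi}\le\widetilde O\Big(\mathrm{Main}+\frac{H^3}{N}+\frac{SH^{5/2}}{N\epsilon}\Big).\tag{1}$$

### 2.2 Differential privacy before the reward is known

Two datasets are neighbors if they differ in one trajectory. Let $P,P'$ be the output laws of a mechanism on neighbors. It is $(\epsilon,\delta)$-DP if always $P(F)\le e^\epsilon P'(F)+\delta$ for all events $F$. It is $\rho$-zCDP if always $D_\alpha(P\|P')\le\rho\alpha$ for all Rényi orders $\alpha>1$.

Throughout, $0<\epsilon\le1$. We call a mechanism **$\epsilon$-private** if it is $\epsilon^2/2$-zCDP (then set $\delta=0$), or if it is $(\epsilon,\delta)$-DP with $\delta\le c_0/n$. Here $c_0$ is a small absolute constant.

**Definition 2.2.** A *reward-oblivious* algorithm consists of a private mechanism, which maps the state-action trajectories to a release $Z$, and a planner, which maps $(Z,r)$ to a Markov policy $\widehat\pi$.

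The reward is fixed before the data are drawn, but only the planner sees it. The form of $Z$ and the running time are unrestricted.

## 3 Results under tabular MDP

We begin with the lower bounds, which are proved in Appendix A.

**Theorem 3.1.** There are absolute constants $c,C>0$ such that the following holds. Let $S\ge3$, $A=3$, $H\ge4$ and $\bar d\le1/(8SH)$. Fix an $\epsilon$-private reward-oblivious algorithm. In each case below, some instance satisfying Assumption 2.1 has the stated properties.

(a) If $N\epsilon\ge SH$, then $\mu$ is Markov and
$$\mathbb E[v^\star-v^{\widehat\pi}]\ge c\frac{\sqrt SH^2}{N\epsilon},\qquad \mathrm{Main}\le\frac{\sqrt SH^2}{N\sqrt\epsilon}.$$

(b) If $S\ge CH^4/\epsilon^2$ and $n$ is arbitrary, then $\mu$ is Markov and
$$\mathbb E[v^\star-v^{\widehat\pi}]\ge c\min\Big\{H,\frac{\sqrt SH^2}{N\epsilon}\Big\},\qquad \mathrm{Main}\le\frac{\sqrt SH}{N}.$$

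(c) If $S\ge CH^4/\epsilon^2$ and $N\le cS/H^2$, then $\mu$ is a mixture of two Markov policies and
$$\mathbb E[v^\star-v^{\widehat\pi}]\ge c\min\Big\{H,\frac{\sqrt SH^{5/2}}{N\epsilon}\Big\},\qquad \mathrm{Main}\le\frac{\sqrt SH}{N}.$$

The estimates on $\mathrm{Main}$ show that the main term cannot absorb these losses. In (b) and (c) this is so even for $\epsilon=1$. The bounds hold even if $\mu$ is known.

**Private model-based components.** We now describe the matching algorithm. For a failure probability $\zeta\in(0,1)$ and a large absolute constant $C_0$, set
$$\iota=C_0\log(2nHSA/\zeta),\qquad E=\iota\sqrt H/\epsilon,\qquad\sigma^2=8H\iota/\epsilon^2 .$$

**Algorithm 1 (signed model release and pessimistic planning).**

*Mechanism.* Split the data into two halves of size $\lfloor n/2\rfloor$.

1. Add independent $\mathcal N(0,4H/\epsilon^2)$ noise to all row and cell counts of the first half, giving $\widetilde n_x$ and $\widetilde n_{x,s'}$. Call $x$ *kept* if $\widetilde n_x>E$. For kept rows set
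$$q_x=\lceil\widetilde n_x/2\rceil,\qquad u_x(s')=\frac{2((\widetilde n_{x,s'})_++E)}{q_x},\qquad w_x(s')=\min\Big\{1,\frac1H+Su_x(s')\Big\}.$$
2. Discard each second-half trajectory with $\sum_h1/w_{x_h}(s_{h+1})>H\iota$, where the sum is over its kept rows.
3. List the remaining visits to each kept row $x$ in dataset order. The $i$-th visit gets weight $\omega_i=(1-(i-1)/q_x)_+$. Let $T_x(s')$ be the total weight of the first $\lfloor q_xw_x(s')\rfloor$ visits that move to $s'$.
4. Draw independent $z_x(s')\sim\mathcal N(0,\sigma^2w_x(s'))$. Release the kept rows, $q_x$, $w_x$ and
$$\widetilde P_x=\frac{2(T_x+z_x)}{q_x+1}+\alpha_xw_x,$$
where the scalar $\alpha_x$ makes the entries sum to one. Entries may be negative.

*Planner.* Write $\|f\|_x^2=\min_{t\in\mathbb R}\sum_{s'}w_x(s')(f(s')-t)^2$, and set $\widetilde V_{H+1}=0$. For $h=H,\dots,1$, with $V=\widetilde V_{h+1}$:

5. For each kept row $x=(h,s,a)$, set
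$$b_x=\frac{H\iota+\sigma\sqrt\iota\,\|V\|_x}{q_x},\qquad\widetilde v_x=\big(\widetilde P_xV^2-(\widetilde P_xV)^2\big)_+,\qquad\Gamma_x=2\sqrt{\frac{\widetilde v_x\iota}{q_x}}+6b_x.$$
6. Let $\widetilde Q_h(s,a)$ be $r_h(s,a)+\widetilde P_xV-\Gamma_x$ clipped to $[0,H-h+1]$, or $0$ if $x$ is not kept. Let $\widehat\pi_h$ be greedy and $\widetilde V_h=\max_a\widetilde Q_h(\cdot,a)$.

**Algorithmic design.** Rare cells receive less noise, so the noise in $\widetilde P_xV$ scales with $\mathrm{Var}_x(V)$ and the law of total variance saves a factor $\sqrt H$.

Negative entries are also deliberate. Suppose a private *probability* vector $\widetilde P$ satisfies $\mathbb E|(\widetilde P-P)V|\le\alpha$ for every $P$ and each fixed $V\in[0,1]^S$. A draw from $\widetilde P$ is then an $\alpha$-accurate private sample. For $\alpha\le1/50$ this needs $\Omega(S/(\alpha\epsilon))$ observations (Raskhodnikova et al., 2021).

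**Theorem 3.2.** Algorithm 1 is $\epsilon^2/2$-zCDP. For every behavior policy and fixed reward satisfying Assumption 2.1, with probability at least $1-\zeta$,
$$v^\star-v^{\widehat\pi}\lesssim\sqrt\iota\,\mathrm{Main}+\iota^{3/2}\,\Phi\,\frac{\sqrt SH^2}{N\epsilon},\qquad\Phi^2=\min\Big\{H,\;1+\frac{SH^{3/2}}{N\epsilon}\Big\}.$$

The proof is in Appendix B.

**Comparison to DP-APVI.** Up to logarithms, the cost of privacy in (1) improves by $\sqrt{SH}$ whenever (1) is below $H$, and by at least $\sqrt S$ always. The term $H^3/N$ disappears. Replacing $\zeta$ by $\zeta/k$ lets one release serve $k$ fixed rewards.

## 4 Results under linear MDP

A linear MDP has known features $\phi(s,a)\in\mathbb R^d$ with $P_h(\cdot\mid s,a)=\langle\phi(s,a),\nu_h(\cdot)\rangle$ and $r_h=\langle\phi,\vartheta_h\rangle$. We use the normalization $\|\phi\|_2\le1$ and $\|\nu_h(\mathcal S)\|_2,\|\vartheta_h\|_2\le\sqrt d$. Let $\kappa=\min_h\lambda_{\min}(\mathbb E_\mu[\phi_h\phi_h^\top])$, and write $K$ for $n$.

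The algorithm DP-VAPVI of Qiao and Wang (2022) has a stated cost of privacy $\mathrm{poly}(d,H,1/\kappa)/(K\epsilon)$. Unlike DP-APVI, it reads the rewards before adding noise. The next theorem, proved in Appendix C, shows that this is necessary.

**Theorem 4.1.** Let $1\le K\epsilon\le2^{d-10}$. For every $\epsilon$-private reward-oblivious algorithm, there is a linear MDP with $H=2$, a uniform behavior policy and $\kappa\gtrsim1/d$ on which
$$\mathbb E[v^\star-v^{\widehat\pi}]\ge\frac1{1024\,d^2\sqrt{K\epsilon}}.$$

**Comparison to DP-VAPVI.** Take $\epsilon=2^{-d}$ and $K\epsilon=2^{d-10}$. Any reward-oblivious guarantee $\widetilde O\big(\mathrm{poly}(d,1/\kappa)/\sqrt K+D/(K\epsilon)\big)$ must then have $D\ge2^{d/2}/\mathrm{poly}(d)$.

## 5 Tightness of our results

Theorems 3.1 and 3.2 match up to logarithms in two regimes.

- If $N\epsilon\ge SH^{3/2}$, the optimal cost of privacy is $\sqrt SH^2/(N\epsilon)$.
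- Under the conditions of Theorem 3.1(c), the law of total variance gives $\mathrm{Main}\le\sqrt{H^3/N}\lesssim\sqrt{SH}/N$ on every instance. So the entire minimax risk over behavior policies is $\widetilde\Theta(\min\{H,\sqrt SH^{5/2}/(N\epsilon)\})$.

In particular, for large $S$, sub-optimality below a small constant times $H$ takes $N=\widetilde\Theta(\sqrt SH^{3/2}/\epsilon)$. Without privacy, $N$ need only be logarithmic in $S$ (Yin and Wang, 2021).

The results have three limits. A gap of at most $\sqrt H$ remains for large $S$ between the two regimes, and for Markov behavior with sparse data. The lower bounds cover pure DP, but our algorithm does not. Finally, they do not apply to mechanisms that know the reward, which can perturb one Bellman backup per row instead of $S$ counts.

## 6 Conclusion and future works

Publishing a private model before the reward is known costs a factor $\sqrt S$ in tabular MDPs. In linear MDPs it rules out a lower-order cost of privacy with a polynomial coefficient. It remains to locate where the horizon exponent falls from $5/2$ to $2$, and to decide whether Markov behavior always permits exponent $2$.

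## Appendix A. Proof of Theorem 3.1

### A.1 Proof sketch

The agent plays a sequence of lotteries and may discard losing tickets. The transitions determine which tickets each lottery issues, and the reward determines which tickets win. We draw the instance from a prior and bound the average loss from below. Some instance in the support then has at least that loss.

### A.2 The lottery MDP

Let $L=\lfloor H/4\rfloor$, and let the actions be $\{0,\pm1\}$. The states are a hub $\circ$ and tickets $(k,j,y)\in[M]\times[B]\times\{\pm1\}$, where $2MB<S$. Any remaining states are unreachable. We call $k$ the *block*. The initial state is the hub with probability $1/2$, and a uniform ticket otherwise.

Each *slot* $u=(l,k)\in[L]\times[M]$ holds a hidden value $t_u=(J_u,Y_u)\in[B]\times\{\pm1\}$. Stage $l$ has two steps.

- At step $2l-1$, action $a=\pm1$ at the hub makes a *draw* with probability $\beta$. A draw picks $k$ uniformly and moves to the ticket $(k,J_{l,k},aY_{l,k})$.
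- At step $2l$, action $\pm1$ at a ticket returns to the hub.

In all other cases the state stays the same.

The reward is given by sets $W_k\subseteq[B]$ and signs $\theta_{k,j}$. At each step $h>2L$, ticket $(k,j,y)$ pays $\mathbf 1\{j\in W_k\}(3+\theta_{k,j}y)/4$. All other rewards are zero. A ticket *wins* if $j\in W_k$.

**Behavior policies.** Wherever all actions have the same effect, every policy below acts uniformly. Elsewhere:

- The Markov policy plays each of $\pm1$ with probability $4\bar d$ at the hub, and with probability $1/(4L)$ at a ticket.
- The mixture is *active* with probability $4\bar d$, and then always plays a uniform sign. Otherwise it plays $0$ at the hub and follows the Markov policy at tickets.

Under both policies, at every step the hub has mass at least $1/4$ and each ticket has mass at least $1/(16MB)$. Active trajectories put mass at least $2\bar d$ on the hub at each step $2l-1$. Since $1/(64MBL)\ge1/(8SH)$, every reachable row has $d^\mu\ge\bar d$. So Assumption 2.1 holds for every reward.

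Only drawing rows are random, and their variance is at most $\beta H^2$. Hence
$$\mathrm{Main}\le LH\sqrt{\beta/N}.\tag{2}$$

Define $\xi_{l,k}=\mathbf 1\{J_{l,k}\in W_k\}$ and
$$p_l=\frac1M\sum_k\xi_{l,k},\qquad g_l=\frac1M\sum_k\xi_{l,k}\,\theta_{k,J_{l,k}}Y_{l,k}.$$
Let $\widehat a_l\in[-1,1]$ be the mean action of $\widehat\pi$ at the hub at step $2l-1$.

**Lemma A.1.** If $\beta\sum_lp_l\le1/2$, then $v^\star-v^{\widehat\pi}\ge\frac{H\beta}{32}\sum_l(|g_l|-\widehat a_lg_l)$.

*Proof.* Measure values in units of $H-2L\ge H/2$, and let $U_l=V^\star_{2l-1}(\circ)$. The chance of ever drawing a winner is at most $1/2$, so $U_l\le1/2$. It is therefore optimal to keep winners and discard losers. For $a=\pm1$ this gives
$$Q^\star_{2l-1}(\circ,a)=U_{l+1}+\beta\big[p_l(3/4-U_{l+1})+ag_l/4\big],$$
while $Q^\star_{2l-1}(\circ,0)=U_{l+1}$. As $p_l\ge|g_l|$, we have $U_l-U_{l+1}\ge\beta|g_l|/2$.

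The sub-optimality is the expected sum of the gaps $V^\star_h-Q^\star_h$ along $\widehat\pi$. With probability at least $1/4$, the episode starts at the hub and draws no winner before stage $l$. On this event there are two cases at step $2l-1$.

- The agent is at the hub. Its expected gap is at least $\Delta_l=\beta(|g_l|-\widehat a_lg_l)/4$.
- The agent holds a loser. Keeping it at step $2l-2$ had gap $U_l-U_{l+1}\ge\Delta_l$.

Summing over $l$ proves the lemma. ∎

### A.3 Proof of part (a)

Take $B=1$, $M=\lfloor(S-1)/2\rfloor$, $W_k=\{1\}$ and $\beta=M/(256N\epsilon)$. Then $\beta L\le1/2$. Let all $Y_{l,k}$ and $\theta_{k,1}$ be independent uniform signs, and use the Markov policy.

Flipping one $Y_{l,k}$ changes at most $8N\beta/M=1/(32\epsilon)$ trajectories in expectation. Lemma D.2 gives $\mathbb E[|g_l|-\widehat a_lg_l]\ge1/(4\sqrt M)$. Lemma A.1 and (2) now give (a).

### A.4 The prior for parts (b) and (c)

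Take $B=4L$ and $M=\lfloor(S-1)/(8L)\rfloor$. We choose constants in the following order: $c_0$ and $c_2$ small, then $c_1\le e^{-12}$ small, then $C$ large and $c$ small. Put $n_1=48\max\{N\beta,L\}$, with these parameters:

| Part | Policy | $\beta$ | $p$ | $n_0$ |
|---|---|---|---|---|
| (b) | Markov | $\min\{\frac1{32L},\frac{c_1M}{48LN}\}$ | $1$ | $Ln_1$ |
| (c) | mixture | $1$ | $\frac1{32L}$ | $n_1$ |

In both cases $\beta pL\le1/32$ and $\lambda:=n_1/M\le c_1/L$. By (2), $\mathrm{Main}\le H\sqrt{LM}/N\le\sqrt SH/N$. Set
$$\gamma=\min\Big\{1,\frac{c_2L\sqrt M}{p\epsilon\sqrt{n_0n_1}}\Big\}.$$

Draw $b\in\{\pm1\}^L$ uniformly. Given $b$, generate the blocks independently as follows.

1. Let $W_k$ be a uniform subset of $[B]$ of size $2L$.
2. Draw independent $\xi_{l,k}\sim\mathrm{Bernoulli}(p)$. Let $l\mapsto J_{l,k}$ be a uniform injection subject to $J_{l,k}\in W_k\iff\xi_{l,k}=1$. Let the $Y_{l,k}$ be independent uniform signs.
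3. Draw the signs $\theta_{k,j}$ independently. The mean is $\gamma b_lY_{l,k}$ if $j=J_{l,k}\in W_k$ for some $l$, and zero otherwise.

By symmetry, each map $l\mapsto J_{l,k}$ is marginally a uniform injection.

The *schedule* of a trajectory lists its initial state, its actions and the stages at which it draws. The behavior policies treat all tickets alike, so schedules are independent of the instance. Given its schedule, trajectory $i$ is determined by its independent uniform block choices $\mathbf k_i=(k_{i,l})_l$ and the values in the chosen slots.

Call the schedules *regular* if each stage has at most $n_1$ draws and at most $n_0$ trajectories draw at all. A binomial variable satisfies $\mathbb P(X\ge z)\le2^{-z}$ for $z\ge6\mathbb EX$. Apply this to the draws of each stage in (b), and to the number of active trajectories in (c). Regularity fails with probability at most $L2^{-n_1}\le1/16$.

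### A.5 What the release reveals about the reward

In this subsection we condition on regular schedules. Let $P^t$ be the law of $Z$ given $t$. Let $F_u$ be the event that no trajectory picks slot $u$, and let $Q^t_u$ be the law of $Z$ given $t$ and $F_u$. We identify laws with densities.

The law $Q_u^t$ does not depend on $t_u$. Also $\mathbb P(F_u)\ge1-\lambda\ge1/2$, so $P^t\ge Q^t_u/2$.

**Lemma A.2 (the stages share one budget).** Let $\chi_u(t)=\int(P^t-Q^t_u)^2/P^t$. For every $t$,
$$\sum_u\chi_u(t)\le48\epsilon^2n_0n_1/M+32Ln\delta.$$

*Proof.* Let $D_u=\mathbb P(F_u\mid Z)-\mathbb P(F_u)$. By Bayes' rule, $\chi_u=\mathbb ED_u^2/\mathbb P(F_u)^2\le4\mathbb ED_u^2$.

For $u=(l,k)$ and each $i$ that draws at stage $l$, let $f_{u,i}=\mathbf 1\{k_{i,l}=k\}-1/M$. Telescoping the product that defines $F_u$ gives
$$\mathbf 1_{F_u}-\mathbb P(F_u)=-\sum_if_{u,i}\prod_{i'<i}\mathbf 1\{k_{i',l}\ne k\}\prod_{i'>i}(1-1/M).$$
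The coefficient of $f_{u,i}$ lies in $[0,1]$ and depends only on $\mathbf k_{-i}$. Therefore
$$|D_u|\le\sum_i\mathbb E\big[|m_{u,i}|\;\big|\;Z\big],\qquad m_{u,i}:=\mathbb E[f_{u,i}\mid Z,\mathbf k_{-i}].\tag{3}$$

Fix $i$ and $\mathbf k_{-i}$. Let $\Lambda(\mathbf k,z)$ be the density of $Z$ given $\mathbf k_i=\mathbf k$, divided by its average over $\mathbf k$. If $\mathbf k'$ is an independent copy of $\mathbf k_i$, then
$$m_{u,i}=\mathbb E_{\mathbf k'}\big[f_{u,i}(\mathbf k')(\Lambda(\mathbf k',Z)-1)\big].$$
We can write $\Lambda(\mathbf k',Z)-1=\Lambda_1+\Lambda_2$ with $\mathbb E\Lambda_1^2\le3\epsilon^2$ and $\mathbb E|\Lambda_2|\le2\delta$:

- Under zCDP, take $\Lambda_2=0$. The order-two Rényi bound and convexity give $\mathbb E\Lambda_1^2\le e^{\epsilon^2}-1$.
- Under DP, let $1+\Lambda_1$ be $\Lambda$ clipped to $[e^{-\epsilon},e^\epsilon]$. Each side of the clipping contributes at most $\delta$ to $\mathbb E|\Lambda_2|$.

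Split $m_{u,i}=m'_{u,i}+m''_{u,i}$ accordingly. The choices at different stages are independent, so the covariance matrix of $(f_{u,i})_u$ is at most $I/M$. Bessel's inequality and $\sum_u|f_{u,i}|\le2L$ give
$$\sum_u\mathbb E(m'_{u,i})^2\le3\epsilon^2/M,\qquad\sum_u\mathbb E|m''_{u,i}|\le4L\delta.$$

If $0\le x\le\min\{1,y+z\}$ with $y,z\ge0$, then $x^2\le4y^2+2z$. Apply this to (3), which has at most $n_1$ terms. By Jensen and Cauchy–Schwarz,
$$\sum_u\mathbb ED_u^2\le4n_1\cdot n_0\cdot3\epsilon^2/M+2n\cdot4L\delta.\qquad∎$$

**Lemma A.3.** For all $t$ and $u$, $\ \int(P^t-3Q^t_u)_+\le\eta:=2\epsilon^2\lambda^6+3n\delta/M$.

*Proof.* Let $Q_s$ be the law of $Z$ given that exactly $s$ trajectories pick $u$, so that $Q_0=Q^t_u$. Let $\lambda'\le\min\{\lambda,n/M\}$ be the expected number that pick $u$. Then $P^t\le\sum_s\lambda'^sQ_s/s!$, and hence
$$(P^t-3Q_0)_+\le\sum_{s\ge1}\frac1{s!}(\lambda'^sQ_s-Q_0)_+.$$
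The datasets behind $Q_s$ and $Q_0$ can be coupled to differ in $s$ trajectories, so Lemma D.1(ii) applies.

Under DP, $\int(\lambda'^sQ_s-Q_0)_+\le s(e\lambda')^s\delta$. The total is at most $3\lambda'\delta$.

Under zCDP, put $\ell=\log(1/\lambda)\ge12$. For $\alpha\ge1$ we have $(x-1)_+\le x^\alpha$, so
$$\int(\lambda'^sQ_s-Q_0)_+\le\exp\big(-\alpha s\ell+\alpha(\alpha-1)s^2\epsilon^2/2\big).$$
With $\alpha=\max\{1,\ell/(s\epsilon^2)\}$, this is at most $e^{-\ell^2/(2\epsilon^2)}\le\lambda^{6/\epsilon^2}\le\epsilon^2\lambda^6$. Summing over $s$ finishes the proof. ∎

Fix a stage $l$. Let $\mathcal G_l$ consist of all $W_k$, together with $b_{l'}$, $t_{l',k}$ and $\theta_{k,J_{l',k}}$ for all $k$ and all $l'\ne l$. Let $R_k$ be the set of $3L+1$ positions of block $k$ that the other stages do not use. Write $\theta^k=(\theta_{k,j})_{j\in R_k}$ and
$$I_l=I(\theta^1,\dots,\theta^M;Z\mid\mathcal G_l,b_l).$$

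**Lemma A.4.** $\frac1L\sum_lI_l\le1/32$.

*Proof.* Given $(\mathcal G_l,b_l)$, the pairs $(t_{l,k},\theta^k)$ are independent across blocks, and $Z$ depends on them only through $t$. The chain rule gives
$$I_l\le\sum_kI(\theta^k;Z\mid\mathcal G_l,b_l,t_{-(l,k)}).\tag{4}$$

Fix $u=(l,k)$ and the conditioning variables. Each $j\in R_k\cap W_k$ equals $J_u$ with probability $q=p/|R_k\cap W_k|\le p/L$. Since $Y_u$ is uniform, $\theta^k$ is uniform. Observing $\theta^k$ multiplies the probability of $t_u=(j,y)$ by $1+\gamma b_ly\theta_{k,j}\mathbf 1\{j\in W_k\}$.

Write $P_{j,y}$ for $P^t$ with $t_u=(j,y)$. Let $\bar P$ be their conditional mixture, and let $Q=Q_u^t$. The law of $Z$ given $\theta^k$ is
$$\bar P+\frac{\gamma b_lq}2\sum_{j\in R_k\cap W_k}\theta_{k,j}(P_{j,1}-P_{j,-1}).$$
Bound KL divergence by $\chi^2$ divergence and average over $\theta^k$. The cross terms vanish, so the information is at most
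$$\frac{\gamma^2q^2}4\sum_{j\in R_k\cap W_k}\int\frac{(P_{j,1}-P_{j,-1})^2}{\bar P}\le\frac{\gamma^2q^2}2\sum_{j\in R_k\cap W_k}\sum_y\int\frac{(P_{j,y}-Q)^2}{\bar P}.$$

We split each integral on the right into two regions.

- Where $P_{j,y}\le6Q$, we have $\bar P\ge Q/2\ge P_{j,y}/12$.
- Elsewhere, $\bar P\ge qP_{j,y}/2$ bounds the integrand by $2P_{j,y}/q\le4(P_{j,y}-3Q)_+/q$.

Apply Lemma A.3 and enlarge the sum to all of $R_k$. The information is at most
$$\gamma^2\sum_{j\in R_k}\sum_y\Big[\frac{6p^2}{L^2}\int\frac{(P_{j,y}-Q)^2}{P_{j,y}}+\frac{2p\eta}L\Big].$$
This expression depends only on $t_{-u}$. Given $t_{-u}$ alone, $t_u$ is uniform on $R_k\times\{\pm1\}$, a set of size at most $8L$. Its expectation is therefore at most $\gamma^2(48p^2\,\mathbb E\chi_u(t)/L+16p\eta)$.

Summing over slots with (4) and Lemma A.2 gives
$$\frac1L\sum_lI_l\lesssim\frac{\gamma^2p^2\epsilon^2n_0n_1}{L^2M}+\gamma^2pM\epsilon^2\lambda^6+n\delta.$$
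The first term is at most $c_2^2$. Since $n_0\ge n_1=\lambda M$, the second is at most $c_2^2L^2\lambda^4/p\le c_2^2$. The third is at most $c_0$. The hidden constant is absolute, so small $c_0$ and $c_2$ give the claim. ∎

### A.6 Put everything together

Given $\mathcal G_l$, neither the law of $Z$ nor the law of $(\theta^k)_k$ depends on $b_l$. Moreover, $\mathcal G_l$ is independent of $b_l$. Under the product of these two conditional laws, the planner's input $(Z,r)$ would thus be independent of $b_l$.

For regular schedules, Pinsker's inequality now gives $\mathbb P(\widehat a_lb_l>0)\le1/2+\sqrt{I_l/2}$. Using Lemma A.4 and removing the conditioning,
$$\frac1L\sum_l\mathbb P(\widehat a_lb_l\le0)\ge\frac38-\frac1{16}.$$

Two further events each fail with probability at most $1/16$.

- By Markov's inequality, $\beta\sum_lp_l\le1/2$.
- By Chebyshev's inequality, $b_lg_l\ge p\gamma/2$ for any given $l$. Indeed, $b_lg_l$ has mean $p\gamma$ and variance at most $p/M$, and $Mp\gamma^2\ge\min\{M/(32L),c_2^2/\lambda^2\}\ge64$.

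When both hold and $\widehat a_lb_l\le0$, we have $|g_l|-\widehat a_lg_l\ge p\gamma/2$. Lemma A.1 yields
$$\mathbb E[v^\star-v^{\widehat\pi}]\gtrsim HL\beta p\gamma.$$

If $\gamma=1$, this is of order $H$ in (c) and $\min\{H,S/N\}$ in (b). The latter suffices because $S\ge\sqrt SH^2/\epsilon$.

If $\gamma<1$, then $N\beta>L$. Otherwise $n_0n_1\le48^2L^3$, and the large ratio $M/L$ would force $\gamma=1$. So $n_1=48N\beta$, and the bound is of order
$$\frac{HL^2\sqrt M}{N\epsilon}\sqrt{\frac{n_1}{n_0}}.$$
This is of order $\sqrt SH^2/(N\epsilon)$ in (b) and $\sqrt SH^{5/2}/(N\epsilon)$ in (c). ∎

## Appendix B. Proof of Theorem 3.2

### B.1 Proof of the privacy guarantee

The counts in step 1 have squared $\ell_2$ sensitivity at most $4H$. If the changed trajectory is in the first half, Lemma D.1(i) and post-processing give the claim.

Otherwise, fix the output of step 1. Delete from row $x$ one visit with next state $s_0$, and let $\Delta$ be the change in $T_x$.

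- For $s'\ne s_0$, the same visits are counted, and each weight grows by at most $1/q_x$. Thus $0\le\Delta(s')\le w_x(s')$. The increases telescope, so $\sum_{s'\ne s_0}\Delta(s')\le1$.
- For $s_0$, let $i_1<i_2<\cdots$ be the old ranks of its occurrences, and give missing occurrences weight zero. The new weight of the $j$-th occurrence lies in $[\omega_{i_{j+1}},\omega_{i_j}]$. Hence $|\Delta(s_0)|\le1$.

It follows that $\sum_{s'}\Delta(s')^2/w_x(s')\le2/w_x(s_0)$.

Step 2 treats each trajectory separately. So deleting a trajectory changes $(T_x(s')/\sqrt{w_x(s')})_{x,s'}$ by at most $\sqrt{2H\iota}$ in $\ell_2$. Replacement has squared sensitivity at most $8H\iota$, and Lemma D.1(i) applies.

### B.2 Proof of the sub-optimality bound

We may assume $N\ge144\,\iota H\sqrt S/\epsilon$, since otherwise the claim follows from the trivial bound $H$. Every visited row then has $m_x:=\lfloor n/2\rfloor d^\mu(x)\ge N/3\ge48E$. For large $C_0$, the events below hold together with probability at least $1-\zeta$.

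**Utility analysis.** By Chernoff and Gaussian tail bounds, every noisy first-half count and every second-half count with mean $m$ is within $(m+E)/4$ of $m$. Hence the kept rows are exactly those with $d^\mu(x)>0$, and
$$m_x/3\le q_x\le2m_x/3,\qquad P_x(s')\le u_x(s')\le8\big(P_x(s')+E/m_x\big).\tag{5}$$
In the second half, each kept row has at least $q_x$ visits and each cell has at most $q_xu_x(s')$.

By (5), each summand in step 2 has conditional mean at most $2$. It lies in $[0,H]$, so the sum $X$ satisfies $\mathbb Ee^{X/H}\le e^4$. With high probability, no trajectory is discarded. The cap in step 3 then removes no positive weight: either $w_x(s')=1$, or $w_x(s')\ge u_x(s')$.

**Validity of the pessimistic penalty.** Generate the second half by drawing in advance an i.i.d. sequence from each $P_x$, whose $i$-th entry is used at the $i$-th visit to $x$. Let $\widehat P_x$ be the $\omega$-weighted empirical law of the first $q_x$ entries. On the events above,
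$$\widetilde P_xf=\widehat P_xf+\frac{2\langle z_x,f-\bar f\rangle}{q_x+1},\tag{6}$$
where $\bar f$ is the $w_x$-weighted mean of $f$.

It suffices to analyze the planner on the kernels defined by (6). Given step 1 alone, these are independent across rows. So $V=\widetilde V_{h+1}$ is independent of the kernels at step $h$. For any $f$ with this independence, Bernstein's inequality and a Gaussian tail bound give, with high probability,
$$|(\widetilde P_x-P_x)f|\le\sqrt{\frac{\mathrm{Var}_x(f)\iota}{q_x}}+\frac{\|f\|_\infty\iota+\sigma\sqrt\iota\,\|f\|_x}{q_x}.\tag{7}$$

Put $v_x=\mathrm{Var}_x(V)$, $\tau=\iota/q_x\le1/16$ and $e_x=\sqrt{v_x\tau}+b_x$. Applying (7) to $V$ gives $|(\widetilde P_x-P_x)V|\le e_x$.

Next apply (7) to $f=(V-P_xV)^2$, for which $\mathrm{Var}_x(f)\le H^2v_x$ and $\|f\|_x\le2H\|V\|_x$. Since $\widetilde P_x$ sums to one, we obtain $|\widetilde v_x-v_x|\le2He_x+e_x^2$. As $H\tau\le b_x$,
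$$\big|\sqrt{\widetilde v_x\tau}-\sqrt{v_x\tau}\big|\le\sqrt{2e_xb_x}+e_x/4\le e_x/2+2b_x.$$
Thus $e_x\le\Gamma_x\le11e_x$.

Consequently $\widetilde Q_h\le r_h+P_h\widetilde V_{h+1}$ on all rows, which gives $\widetilde V_h\le V_h^{\widehat\pi}$ by induction. On kept rows we also have $\widetilde Q_h\ge r_h+P_h\widetilde V_{h+1}-12e_x$.

**Self-bounding.** Let $D_h=V_h^\star-\widetilde V_h\in[0,H]$ and $G=\sum_h\mathbb E_{\pi^\star}e_{x_h}$. Along $\pi^\star$,
$$D_h(s_h)\le P_{x_h}D_{h+1}+12e_{x_h}.$$
Hence $v^\star-v^{\widehat\pi}\le12G$, and
$$\sum_h\mathbb E_{\pi^\star}\mathrm{Var}_{x_h}(D_{h+1})\le\sum_h\mathbb E_{\pi^\star}\big[D_h(s_h)^2-(P_{x_h}D_{h+1})^2\big]\le24HG.$$
The law of total variance gives $\sum_h\mathbb E_{\pi^\star}\mathrm{Var}_{x_h}(V^\star_{h+1})\le H^2$.

By (5),
$$\|V\|_x^2\le\min\{SH^2,\;SH+8Sv_x+8S^2H^2E/m_x\}\lesssim S(H\iota\Phi^2+v_x).$$
With $\psi=\iota\sqrt{SH}/(N\epsilon)\le H^{-1/2}$, this yields
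$$e_x\lesssim\sqrt{v_x\iota/m_x}+\psi\big(\Phi\sqrt{H\iota}+\sqrt{v_x}\big).$$

Now use $\sqrt{v_x}\le\sqrt{\mathrm{Var}_x(V^\star_{h+1})}+\sqrt{\mathrm{Var}_x(D_{h+1})}$ and Cauchy–Schwarz:
$$G\lesssim\sqrt\iota\,\mathrm{Main}+\psi\Phi H^{3/2}\sqrt\iota+\big(\sqrt{\iota/N}+\psi\big)H\sqrt G.$$
Solving for $G$ replaces the last term by $H^2\iota/N+\psi^2H^2\le2\psi H^{3/2}$. This proves the theorem. ∎

## Appendix C. Proof of Theorem 4.1

**Construction.** Let $k=d-5$. The states are a hub $\circ$ and pairs $(j,y)\in\{0,1\}^k\times\{\pm1\}$. The actions are $0,\dots,k$. The initial state is the hub with probability $1/2$, and a uniform pair otherwise.

Let $m\le2^k$ be the smallest power of two with $m\ge32K\epsilon$. Let $Y(j)$ be a uniformly random sign function of the first $\log_2m$ bits of $j$. From the hub, action $a$ leads to $(j,(-1)^aY(j))$ with $j$ uniform. Every pair leads to the hub.

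Let $\phi(\circ,a)$ be the first basis vector for even $a$, and the second for odd $a$. Let
$$\phi((j,y),a)=\tfrac12\big(0,\,0,\,1,\;aj/k^{3/2},\;a^2/k^2,\;(-1)^ay\big).$$
The transitions are linear in the first three coordinates, with $\|\nu_h(\mathcal S)\|_2=\sqrt6$.

Draw $w\in\{0,1\}^k$ independently of $Y$, uniform on the first $\log_2m$ bits and zero elsewhere. Set $\vartheta_1=0$ and $\vartheta_2=(0,0,1,w/(2\sqrt k),-1/4,1/(8k^2))$. With $z=\langle w,j\rangle$,
$$r_2((j,y),a)=\frac12+\frac{z^2-(z-a)^2+(-1)^ay/2}{8k^2}\in[0,1].$$

**Coverage.** At both steps, each hub feature has probability at least $1/6$, and each pair has at least a third of its uniform probability. Take $(j,y,a)$ uniform and $\mathbf u=(0,0,u_0,u,u_1,u_2)$. With $\bar u=\sum_iu^{(i)}/(2\sqrt k)$, where $u^{(i)}$ are the entries of $u\in\mathbb R^k$,
$$4\mathbb E\langle\phi,\mathbf u\rangle^2=u_2^2+\frac{\mathbb Ea^2}{4k^3}\|u\|_2^2+\mathbb E\Big(u_0+\bar u\frac ak+u_1\frac{a^2}{k^2}\Big)^2.$$
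The Gram matrices of $(1,a/k,a^2/k^2)$ are positive definite and converge to the $3\times3$ Hilbert matrix. So the last term is $\gtrsim u_0^2+u_1^2$, uniformly in $k$. Since $\mathbb Ea^2\ge k^2/3$, we get $\kappa\gtrsim1/d$.

**Sub-optimality.** The action $a=z$ maximizes $r_2$, so
$$V_2^\star(j,y)=\frac12+\frac{z^2}{8k^2}+\frac{(-1)^zy}{16k^2}.$$
Regard $Y$ and $\theta_j=(-1)^{\langle w,j\rangle}$ as vectors in $\{\pm1\}^m$. Distinct coordinates satisfy $\mathbb E\theta_j\theta_{j'}=0$. Let $\widehat a$ be the mean of $(-1)^a$ under $\widehat\pi_1(\cdot\mid\circ)$. The first decision alone loses
$$\frac{|\langle\theta,Y\rangle|-\widehat a\langle\theta,Y\rangle}{32k^2m}.$$

Each trajectory leaves the hub once. So flipping one coordinate of $Y$ changes $K/m\le1/(32\epsilon)$ trajectories in expectation. By Lemma D.2, the expected loss is at least $1/(128k^2\sqrt m)$. The theorem follows from $m<64K\epsilon$. ∎

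## Appendix D. Assisting technical lemmas

**Lemma D.1 (standard; see Bun and Steinke, 2016).**

(i) Adding $\mathcal N(0,\Delta^2I/\epsilon^2)$ to a statistic of $\ell_2$ sensitivity $\Delta$ is $\epsilon^2/2$-zCDP.

(ii) Let $P,P'$ be the output laws on datasets that differ in $s$ entries. Under $\rho$-zCDP, $D_\alpha(P\|P')\le\alpha s^2\rho$. Under $(\epsilon,\delta)$-DP, $P(F)\le e^{s\epsilon}(P'(F)+s\delta)$. By convexity, both bounds extend to coupled random datasets.

**Lemma D.2.** Let $n\epsilon\ge1$, and let $Y$ be uniform on $\{\pm1\}^m$. Let $Z$ be an $\epsilon$-private release of a dataset whose law depends on $Y$. Suppose that, under some coupling, flipping any one coordinate of $Y$ changes at most $1/(32\epsilon)$ trajectories in expectation.

Let $\theta\in\{\pm1\}^m$ be independent of $(Y,Z)$, with $\mathbb E\theta_j\theta_{j'}=0$ for $j\ne j'$. Then every possibly randomized $\widehat a(Z,\theta)\in[-1,1]$ satisfies
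$$\mathbb E\big[|\langle\theta,Y\rangle|-\widehat a\langle\theta,Y\rangle\big]\ge\sqrt m/4.$$

*Proof.* Changing one trajectory moves the output law by at most $\epsilon+\delta\le2\epsilon$ in total variation. Under zCDP this follows from Pinsker's inequality. Hence the laws of $Z$ given $Y_j=1$ and $Y_j=-1$ are within $1/16$ of each other.

This distance equals $\mathbb E|\bar Y_j|$, where $\bar Y=\mathbb E[Y\mid Z]$. Therefore
$$\mathbb E[\widehat a\langle\theta,Y\rangle]\le\mathbb E|\langle\theta,\bar Y\rangle|\le(\mathbb E\|\bar Y\|_2^2)^{1/2}\le\sqrt m/4.$$
On the other hand, $\langle\theta,Y\rangle$ has second moment $m$ and fourth moment at most $3m^2$. Hölder's inequality gives $\mathbb E|\langle\theta,Y\rangle|\ge\sqrt{m/3}\ge\sqrt m/2$. ∎
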